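# Networked pointing over arbitrary switching digraphs: An exact convergence condition for the bearing-only estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that must point at a stationary target using noise-free bearings. Li et al. (2025) proved that a consensus-and-projection estimator locates the target for stationary planar agents on a fixed layered graph. We characterize the convergence of this estimator in every dimension, for moving agents, intermittent sensing and arbitrary time-varying digraphs. It converges if and only if two scalar leader-following protocols do, one of which has signed edges. For a class of networks that includes fixed rooted digraphs and persistently connected undirected graphs, the condition is explicit: either the accumulated parallax is infinite, or sensing persists and the lines of sight are twisted like a Möbius band. Within this class, if mixing and sensing are regular and the parallax $\Pi(t)$ diverges with vanishing increments, the worst-case error is $\exp(-(\frac12+o(1))\Pi(t))$. Whenever the estimator converges, a control law achieves pointing from every initial heading.

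*Keywords:* Bearing-only localization, target pointing, switching digraphs, signed consensus.

## 1. INTRODUCTION

Optical links and cooperative observation require several platforms to aim at one point. Trinh et al. (2018) achieve this from prescribed angles between headings. Li et al. (2025) dispense with such prior information by first estimating the target position. Their main theorem gives exponential convergence in the plane for stationary agents, provided that two linked sensing agents are not collinear with the target and reach all other agents through a fixed graph.

Their estimator combines consensus with the projection used by Deghat et al. (2014), and such flows are well studied. For constant data, Shi et al. (2017) prove convergence on uniformly jointly strongly connected graphs and on persistently connected bidirectional graphs. Liu et al. (2017) find the exact graph condition for exponential convergence of a related iteration. For time-varying data, exponential stability is known under cooperative persistent excitation (PE), on fixed weakly connected digraphs (Javed et al., 2022) and on switching networks (Lorenz-Meyer et al., 2024).

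Without PE, Praly (2017) and Barabanov and Ortega (2017) give sufficient conditions for a single estimator. Chitour et al. (2021) show that a condition of this type is optimal over a class of signals, although it is not necessary for an individual signal. These results do not decide convergence for a given motion on a given switching network. This paper addresses that question, with the following contributions:

- We reduce convergence of the estimator exactly to that of two scalar protocols, without assuming connectivity, balance, bounded gains or excitation (Theorem 1).
- For networks that reach consensus, and in which each agent's influence is zero or bounded below, we obtain an integral test (Theorem 2). It contains the localization theorem of Li et al. and reveals a topological cause of convergence. Under regular mixing and sensing with fading parallax, we also find the exact decay exponent (Theorem 3).
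- We give a pointing law for moving agents that inherits the estimator's rate from every initial heading (Theorem 4).

## 2. PROBLEM FORMULATION

Consider $n$ agents and a stationary target $q_0\in\mathbb R^d$, $d\ge2$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Agent $i$ knows its locally absolutely continuous position $p_i(t)$ and its velocity in a common frame. We suppose that $|q_0-p_i(t)|\ge r_0$ for some unknown $r_0>0$. The bearing and its projections are

$$z_i=\frac{q_0-p_i}{|q_0-p_i|},\qquad A_i=z_iz_i^T,\qquad M_i=I-A_i .$$

The unit heading obeys $\dot h_i=(I-h_ih_i^T)c_i$, where $c_i$ is the control.

Agent $i$ measures its bearing when its gain $g_i(t)\ge0$ is positive, and hears agent $j$ when the weight $a_{ij}(t)\ge0$ is positive. Gains and weights need only be locally integrable. Differential relations hold almost everywhere. Let $L(t)$ be the Laplacian, and let $P(t,s)$ be the row-stochastic transition matrix of $\dot y=-Ly$. A linear system *converges* if all its solutions tend to zero.

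**Problem 1.** Determine the weights, gains and motions for which the estimator below locates $q_0$, and in those cases achieve $h_i-z_i\to0$ for all $i$.

## 3. MAIN RESULTS

### 3.1 Estimator and Pointing Controller

With general weights, the estimator of Li et al. is

$$\dot{\hat q}_i=\sum_ja_{ij}(\hat q_j-\hat q_i)-g_iM_i(\hat q_i-p_i).$$

Since $M_i(q_0-p_i)=0$, the errors $e_i=\hat q_i-q_0$ satisfy

$$\dot e_i=\sum_ja_{ij}(e_j-e_i)-g_iM_ie_i. \tag{E}$$

The worst-case error $\Gamma(t,s)$ is the supremum of $\max_i|e_i(t)|$ over solutions with $\max_i|e_i(s)|\le1$.

Let $r_i=\hat q_i-p_i$. The control $c_i=r_i$ of Li et al. cannot succeed from every heading: with exact estimates, a stationary agent stays at $h_i=-z_i$. We use the following law instead. For $t\in[k,k+1)$, $k=0,1,\dots$, put

$$N_i=\frac{\dot r_ir_i^T-r_i\dot r_i^T}{\max\{|r_i|^2,(k+1)^{-2}\}},\qquad \dot R_i=N_iR_i,\qquad R_i(k)=I,$$

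$$c_i=(N_i+R_i\Omega_{ik}R_i^T)h_i. \tag{1}$$

Here $\Omega_{ik}$ is a skew-symmetric matrix of least norm with $e^{\Omega_{ik}}h_i(k)=r_i(k)/|r_i(k)|$, and $\Omega_{ik}=0$ if $r_i(k)=0$. The first term follows the motion of the estimated bearing. The second removes the remaining offset within one time unit.

### 3.2 Localizability and Stability Analysis

For the analysis only, define the *bearing memory*

$$\dot Z_i=\sum_ja_{ij}(Z_j-Z_i)+g_i(A_i-Z_i),\qquad Z_i(0)=I/d. \tag{2}$$

Each $Z_i(t)$ is an average of $I/d$ and previously measured matrices $A_j$. It is therefore positive semidefinite with trace one. The *parallax rate*

$$b_i=g_i(1-z_i^TZ_iz_i)=\tfrac12g_i\big(\|A_i-Z_i\|^2+1-\|Z_i\|^2\big) \tag{3}$$

is $g_i$ times the mean squared sine of the angle between the present bearing and the remembered ones.

On each maximal time interval where $\lambda_{\max}(Z_i)>3/4$, choose a continuous unit eigenvector $u_i(t)$ for this eigenvalue. At other times let $u_i$ be a fixed unit vector. Set $\sigma_{ij}=1$ if $u_i^Tu_j\ge0$, and $\sigma_{ij}=-1$ otherwise. Our results hold for every such choice.

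We compare (E) with three scalar protocols that follow a virtual leader at zero:

$$\dot y_i=\sum_ja_{ij}(y_j-y_i)-g_iy_i, \tag{G}$$

$$\dot y_i=\sum_ja_{ij}(\sigma_{ij}y_j-y_i)-b_iy_i, \tag{S}$$

$$\dot y_i=\sum_ja_{ij}(y_j-y_i)-b_iy_i. \tag{B}$$

Protocol (S) is the signed consensus model of Altafini (2013) with a leader.

For any measurable sign pattern $\tau=(\tau_{ij})$, write

$$\mathcal D^\tau f_i=\dot f_i-\sum_ja_{ij}(\tau_{ij}f_j-f_i),$$

omitting $\tau$ when all signs are $1$. For any bilinear product,

$$\mathcal D^{\tau\tau'}(ff')_i=(\mathcal D^\tau f_i)f_i'+f_i\,\mathcal D^{\tau'}f_i'-\sum_ja_{ij}(\tau_{ij}f_j-f_i)(\tau'_{ij}f'_j-f'_i). \tag{4}$$

An *influence function* is a solution of $\dot\pi^T=\pi^TL$ on $[0,\infty)$ whose values are probability vectors. These are Kolmogorov's absolute probabilities, and their use as Lyapunov weights follows Touri and Nedić (2014). They satisfy

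$$\pi(t)^TP(t,s)=\pi(s)^T,\qquad \frac{d}{dt}\sum_i\pi_if_i=\sum_i\pi_i\mathcal Df_i. \tag{5}$$

We call $f$ *$\pi$-integrable* if $\int_0^\infty\sum_i\pi_i|f_i|\,dt<\infty$.

The four systems (E), (G), (S) and (B) have the form $\mathcal D^\tau x_i=-C_ix_i$ with $C_i\succeq0$. For a solution, put

$$m=\max_i|x_i|,\qquad V=\sum_i\pi_i|x_i|^2,\qquad \psi_i=\sum_ja_{ij}|\tau_{ij}x_j-x_i|^2+2x_i^TC_ix_i .$$

**Lemma 1.** *Every system of this form has the following properties.*

*(a) $\mathcal D|x_i|^2=-\psi_i$, the function $m$ is nonincreasing, and $\psi$ is $\pi$-integrable for every influence function.*

*(b) If the system does not converge, there are a solution and an influence function with $\sum_i\pi_i\big||x_i|^2-1\big|\to0$.*

*(c) If the system converges and $\mathcal D^\tau\tilde x_i+C_i\tilde x_i$ is $\pi$-integrable, then $\sum_i\pi_i|\tilde x_i|\to0$.*

*Proof:* The identity in (a) follows from (4). It gives $|x_i(t)|^2\le\sum_jP_{ij}(t,s)|x_j(s)|^2$ and $\dot V=-\sum_i\pi_i\psi_i$, which prove the rest of (a).

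For (b), scale a solution so that $m(t)\downarrow1$. Choose $t_k\to\infty$ and indices $i_k$ attaining $m(t_k)$, such that row $i_k$ of $P(t_k,0)$ converges. Since $P(t_k,s)=P(t_k,0)P(s,0)^{-1}$, row $i_k$ of $P(t_k,s)$ converges for every $s$, and the limit $\pi(s)^T$ is an influence function. The inequality above gives $V(s)\ge1$. Hence $\sum_i\pi_i\big||x_i|^2-1\big|\le2(m^2-1)\to0$.

For (c), note that solutions satisfy $\mathcal D|x_i|\le0$, so $|x_i(t)|\le\sum_jP_{ij}(t,s)|x_j(s)|$. Let $x$ be the solution with $x(s)=\tilde x(s)$. Variation of constants and (5) give

$$\sum_i\pi_i(t)|\tilde x_i(t)|\le m(t)+\int_s^\infty\sum_i\pi_i|\mathcal D^\tau\tilde x_i+C_i\tilde x_i| .$$

Let $t\to\infty$ and then $s\to\infty$. ∎

The next lemma shows that a surviving error can meet only a finite amount of parallax. Put $\kappa_i=b_i+\sum_ja_{ij}\|Z_j-Z_i\|^2$. By (2)–(4),

$$\mathcal D\|Z_i\|^2=2b_i-2g_i\|A_i-Z_i\|^2-\sum_ja_{ij}\|Z_j-Z_i\|^2. \tag{6}$$

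**Lemma 2.** *Let $\pi$ be an influence function. For every solution of (E), (S) or (B), the quantity $\rho_i=\psi_i+|x_i|^2\kappa_i$ is $\pi$-integrable. For (E),*

$$\int_s^\infty\sum_i\pi_ib_i|e_i|^2\,dt\le39\,V(s). \tag{7}$$

*Proof:* Consider (E) first. Let

$$f(e,Z)=e^TS(Z)e,\qquad S(Z)=\tfrac12\|Z\|^2I-2Z .$$

On positive semidefinite matrices of trace one, $-2I\preceq S\preceq\frac12I$, and $S(Z')-S(Z)$ has operator norm at most $3\|Z'-Z\|$.

For an edge, put $\Delta=e_j-e_i$ and $\xi=|e_i|\,\|Z_j-Z_i\|$. The first-order Taylor remainder of $f$ from $(e_i,Z_i)$ to $(e_j,Z_j)$ equals

$$\tfrac12\xi^2+2\Delta^T\big(S(Z_j)-S(Z_i)\big)e_i+\Delta^TS(Z_j)\Delta .$$

This is at least $\frac12\xi^2-6\xi|\Delta|-2|\Delta|^2\ge\frac14\xi^2-38|\Delta|^2$.

For the sensing term, drop the index and put $H=A-Z$ and $\xi=|e|\,\|H\|$. We have

$$MZ=-MH,\qquad \langle Z,H\rangle=\langle A,H\rangle-\|H\|^2,\qquad \big\|ee^T-|e|^2A\big\|=\sqrt2\,|e||Me| .$$

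The derivative of $f$ in the direction $(-Me,H)$ is therefore

$$\begin{aligned}
&-\|Z\|^2|Me|^2-4(Me)^THe+|e|^2\langle Z,H\rangle-2e^THe\\
&\qquad\le-|e|^2\langle A,H\rangle-\xi^2+(4+2\sqrt2)\,\xi|Me|\\
&\qquad\le-|e|^2\langle A,H\rangle+12|Me|^2 .
\end{aligned}$$

Since $g\langle A,H\rangle=b$, the two estimates give

$$\mathcal Df(e_i,Z_i)\le38\psi_i-|e_i|^2\Big(b_i+\tfrac14\sum_ja_{ij}\|Z_j-Z_i\|^2\Big).$$

By (5), the $\pi$-weighted integral of the subtracted term over $[s,t]$ is at most

$$\tfrac12V(s)+2V(t)+38\big(V(s)-V(t)\big)\le39V(s).$$

This proves both claims for (E).

For (S) or (B), put $\Delta=\tau_{ij}y_j-y_i$ and $\xi=|y_i|\,\|Z_j-Z_i\|$. Then

$$|y_j^2-y_i^2|\,\big|\|Z_j\|^2-\|Z_i\|^2\big|\le4\xi|\Delta|+\Delta^2\le\tfrac12\xi^2+9\Delta^2 .$$

So (4) and (6) give $\mathcal D(y_i^2\|Z_i\|^2)\le9\psi_i-\frac12y_i^2\sum_ja_{ij}\|Z_j-Z_i\|^2$. Integrate using (5), and note that $2b_iy_i^2\le\psi_i$. ∎

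Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0.8]$ and equals $1$ on $[0.9,\infty)$. Define $w_i=\chi(\lambda_{\max}(Z_i))u_i$. Constants in $O(\cdot)$ are independent of time.

**Lemma 3.** *Each $w_i$ is locally absolutely continuous, and*

$$|\sigma_{ij}w_j-w_i|=O(\|Z_j-Z_i\|),\quad g_i|M_iw_i|^2=O(b_i),\quad \mathcal D^\sigma w_i=-g_iM_iw_i+O(\kappa_i). \tag{8}$$

*Proof:* If $\lambda_{\max}(Z_i)>3/4$, this eigenvalue exceeds the others by more than $1/2$. Hence $u_i$ extends to a smooth eigenvector branch $u(Y)$, with $u(Y)^Tu_i>0$, on a ball about $Z_i$ of a uniform radius $\eta<0.05$. On this ball, $w(Y)=\chi(\lambda_{\max}(Y))u(Y)$ has uniformly bounded first and second derivatives. If $\lambda_{\max}(Z_i)\le3/4$, take $w\equiv0$ on the ball. In both cases $w_i$ locally equals $w(Z_i)$, so $\dot w_i=Dw[\dot Z_i]$.

Choose $v=\pm z_i$ with $v^Tu_i\ge0$. Taylor's formula gives

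$$\begin{aligned}
\sigma_{ij}w_j-w_i&=Dw[Z_j-Z_i]+O(\|Z_j-Z_i\|^2),\\
v-w_i&=Dw[A_i-Z_i]+O(\|A_i-Z_i\|^2).
\end{aligned} \tag{9}$$

These relations also hold for increments of norm at least $\eta$, because all terms are bounded. Together with (3) and $M_iv=0$, they prove the first two claims.

Next, $v-w_i=-M_iw_i+(1-v^Tw_i)v$. If $\|A_i-Z_i\|<\eta$, then $|w_i|=1$ and $1-v^Tw_i=\frac12|v-w_i|^2$. Thus $1-v^Tw_i=O(\|A_i-Z_i\|^2)$ in every case. Substituting (2) and (9) into $\dot w_i$ proves the last claim. ∎

**Theorem 1.** *For arbitrary weights, gains and motions as in Section 2, the following hold.*

*(i) The estimator (E) converges if and only if both (G) and (S) converge. In particular, it converges whenever (B) does.*

*(ii) Suppose that there are a unit vector $\nu$ and $c>0$ such that $|\nu^Tz_i(t)|\ge c$ whenever $g_i(t)>0$. This always holds for stationary agents. Then (E) converges if and only if (B) converges.*

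*Proof:* We use one computation repeatedly. Let $x$ solve (E), (S) or (B), so that $x$ is bounded, and let $p$ be a homogeneous polynomial map of degree $k\in\{2,3\}$. With $\Delta=\tau_{ij}x_j-x_i$, Taylor's formula gives

$$\mathcal D^{\tau^k}p(x_i)=-Dp(x_i)[C_ix_i]+O(\psi_i),\qquad \tau_{ij}^kp(x_j)-p(x_i)=O(|x_i||\Delta|+|\Delta|^2).$$

Hence, when (4) is applied to the product of $p(x_i)$ with $w_i$, $Z_i$ or $\|Z_i\|^2$, its last sum is $O(\rho_i)$.

In each of Steps 1–3, we suppose that the desired convergence fails and take the solution and influence function given by Lemma 1(b).

*Step 1: If (E) converges, so does (G).* For a constant unit vector $v$, let $\tilde e_i=y_i^2v$. Then $\mathcal D\tilde e_i+g_iM_i\tilde e_i=O(\psi_i)$, while $\sum_i\pi_i|\tilde e_i|\to1$. This contradicts Lemma 1(c).

*Step 2: If (E) and (G) converge, so does (S).* Let $F_i=y_i^2(1-\|Z_i\|^2)$. By (3), (4) and (6), $\mathcal DF_i+g_iF_i=O(\rho_i)$. Lemma 2 and Lemma 1(c), applied to (G), give $\sum_i\pi_iF_i\to0$.

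Since $\lambda_{\max}(Z_i)\ge\|Z_i\|^2$, the agents with $|w_i|=1$ have total influence tending to one. So $\tilde e_i=y_i^3w_i$ satisfies $\sum_i\pi_i|\tilde e_i|\to1$. On the other hand, (4) and (8) give

$$\mathcal D\tilde e_i=-g_iM_i\tilde e_i+O(\rho_i). \tag{10}$$

This contradicts Lemma 1(c) for (E).

*Step 3: If (G) and (S) converge, so does (E).* Now let $F_i=|e_i|^2-e_i^TZ_ie_i\ge0$. By (4) and $A_iM_i=0$,

$$\mathcal DF_i=-g_ie_i^T(A_i-Z_i)e_i+2g_ie_i^T(Z_i-A_i)M_ie_i+O(\rho_i).$$

The first term equals $-g_iF_i+g_i|M_ie_i|^2$, and the second is $O(\rho_i)$ by (3). Thus $\mathcal DF_i+g_iF_i=O(\rho_i)$, and convergence of (G) gives $\sum_i\pi_iF_i\to0$.

If $F_i$ and $\big||e_i|^2-1\big|$ are small, then $\lambda_{\max}(Z_i)$ is close to one, so $w_i=u_i$. The inequality

$$e_i^TZ_ie_i\le(u_i^Te_i)^2+(1-\lambda_{\max}(Z_i))|e_i|^2$$

then shows that $|w_i^Te_i|$ is close to one. Hence $\tilde y_i=|e_i|^2e_i^Tw_i$ satisfies $\sum_i\pi_i|\tilde y_i|\to1$. However, (4) and (8) give

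$$\mathcal D^\sigma\tilde y_i+b_i\tilde y_i=-2g_i|e_i|^2(M_ie_i)^T(M_iw_i)+O(\rho_i)=O(\rho_i).$$

This contradicts Lemma 1(c) for (S).

Finally, solutions of (G) and (S) satisfy $\mathcal D|y_i|\le-b_i|y_i|$, because $b_i\le g_i$. By comparison, both converge when (B) does. This proves (i).

*Step 4: Necessity in (ii).* Put $c_0=\min\{c^2,1/d\}$. All $Z_i$ and all measured $A_i$ lie in the compact convex set of positive semidefinite matrices with trace one and $\nu^TZ\nu\ge c_0$. On this set, the map

$$w(Z)=Z\nu/\sqrt{\nu^TZ\nu}$$

is smooth, $|w|\ge\sqrt{c_0}$, and $w(A_i)=\pm z_i=:v$. Thus (9) holds for $w_i=w(Z_i)$ with all signs equal to $1$. Moreover,

$$2(1-v^Tw)=|v-w|^2+1-|w|^2,\qquad 0\le1-|w|^2=\frac{\nu^T(Z-Z^2)\nu}{\nu^TZ\nu}\le\frac{1-\|Z\|^2}{c_0}.$$

By (3), $g_i(1-v^Tw_i)=O(b_i)$, so (8) also holds with all signs equal to $1$. If (B) does not converge, take $y$ and $\pi$ from Lemma 1(b). Then $\tilde e_i=y_i^3w_i$ satisfies (10), and $\liminf\sum_i\pi_i|\tilde e_i|\ge\sqrt{c_0}$. By Lemma 1(c), (E) does not converge. ∎

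To obtain an integral test, we use the Dobrushin coefficient

$$\delta(t,s)=\tfrac12\max_{i,k}\sum_j|P_{ij}(t,s)-P_{kj}(t,s)|,$$

which is submultiplicative over consecutive intervals. If $\delta(t,s)\to0$ as $t\to\infty$ for every $s$, the rows of $P(t,s)$ converge to the unique influence function.

**Assumption 1.** For every $s$, $\delta(t,s)\to0$ as $t\to\infty$. There are a set $\mathcal C$, called the *core*, and $\underline\pi>0$ such that $\pi_i(t)\ge\underline\pi$ for $i\in\mathcal C$ and $\pi_i\equiv0$ otherwise.

No rate of consensus is required. The assumption holds for every fixed digraph with a spanning tree. It also holds for symmetric weights whenever the edges with $\int_0^\infty a_{ij}=\infty$ form a connected graph: such networks reach consensus (Hendrickx and Tsitsiklis, 2013), and $\pi_i=1/n$.

By variation of constants, deleting edges with finite integral does not affect convergence of (E). The next theorem can therefore be applied, component by component, to *every* undirected network.

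For $j\notin\mathcal C$ we have $0=\dot\pi_j=-\sum_i\pi_ia_{ij}$, so the core hears no outside agent. Also, $\pi(s)^T$ is an average of the rows of $P(t,s)$. Hence every $f\ge0$ with $\mathcal Df\le0$ satisfies

$$\max_if_i(t)\le\pi(s)^Tf(s)+\delta(t,s)\max_if_i(s). \tag{11}$$

Define the *accumulated parallax*

$$\Pi(t)=\int_0^t\sum_i\pi_ib_i .$$

Call the core *twisted* if

$$\sum_{i,j\in\mathcal C}\int_0^\infty a_{ij}\,\mathbf 1\{\sigma_{ij}\ne\epsilon_i\epsilon_j\}\,dt=\infty\quad\text{for every }\epsilon\in\{\pm1\}^{\mathcal C}.$$

This is persistent structural imbalance, whose role in signed consensus was established by Proskurnikov et al. (2016). Here the signs come from the geometry, although all communication weights are nonnegative.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) The estimator converges if and only if either $\Pi(\infty)=\infty$, or the core is twisted and $\sum_{i\in\mathcal C}\int_0^\infty g_i=\infty$.*

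*(ii) If $s\le s'\le t$, $\Pi(s')-\Pi(s)\ge80$ and $\delta(t,s')\le\underline\pi/4$, then $\Gamma(t,s)^2\le1-\underline\pi/4$.*

*Proof:* Suppose that (S) does not converge. Lemma 1(b) gives a solution with $|y_i|\to1$ on the core. By continuity, $y_i\to\epsilon_i\in\{\pm1\}$. Since $\psi$ is $\pi$-integrable, $\Pi(\infty)<\infty$ and the core is not twisted.

Conversely, suppose that $\Pi(\infty)<\infty$ and that the twist integral is finite for some $\epsilon$. The constant vector $\epsilon$, extended by zero, solves (S) up to a $\pi$-integrable term. By Lemma 1(c), (S) does not converge.

The same argument with all signs equal to $1$ shows that (G) converges exactly when $\sum_{\mathcal C}\int_0^\infty g_i=\infty$. Since $b_i\le g_i$, Theorem 1 gives (i).

For (ii), suppose that $m(s)\le1$ and $m(t)^2>1-\underline\pi/4$. By (11), $V>1-\underline\pi/2$ on $[s,s']$. So $|e_i|^2>1/2$ there for all $i\in\mathcal C$. The left side of (7) is then at least $40$, a contradiction. ∎

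We next determine the decay exponent when the parallax fades.

**Assumption 2.** There are times $t_k\uparrow\infty$ and constants $\delta_0<1$ and $0<\gamma_1\le\gamma_2$ such that, with $I_k=[t_k,t_{k+1}]$,

$$\delta(t_{k+1},t_k)\le\delta_0,\qquad \gamma_1\le\int_{I_k}\sum_{i\in\mathcal C}g_i\le\gamma_2,\qquad \Pi(t_{k+1})-\Pi(t_k)\to0 .$$

**Theorem 3.** *If Assumptions 1 and 2 hold and $\Pi(\infty)=\infty$, then*

$$\Gamma(t,0)=\exp\big(-(\tfrac12+o(1))\,\Pi(t)\big).$$

*Proof:* Let $P_G$ be the transition matrix of (G). Put $\varepsilon=\underline\pi\min\{1,\gamma_1\}/4$ and choose $N$ with $\delta_0^N\le\varepsilon$. The solution of (G) with $y(t_k)=\mathbf 1$ has $\max_iy_i(t_{k+N+1})\le1-\varepsilon$. Otherwise (11) gives $\pi^Ty>1-2\varepsilon$ on $I_k$, hence $y_i>1/2$ on the core. Then (5) gives the contradiction $\pi^Ty(t_{k+1})\le1-\underline\pi\gamma_1/2$.

After merging a fixed number of consecutive windows, we may therefore assume that $\delta(t_{k+1},t_k)$ and all row sums of $P_G(t_{k+1},t_k)$ are at most $1/8$. Steps 1–3 concern only the core.

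*Step 1: The memories align.* By (3) and the Cauchy–Schwarz inequality, $\int_{I_k}g_i\|A_i-Z_i\|\to0$. By (2), each window reduces the diameter of $\{Z_i\}$ by a factor of at least $8$, up to an additive $o(1)$. Hence all $Z_i(t)$ with $t\in I_k$ are within $o(1)$ of one another.

Since $\gamma_1>0$, they are also within $o(1)$ of $v_kv_k^T$ for some bearing $v_k$ measured during $I_k$. It follows that $\int_{I_k}g_i\|A_i-v_kv_k^T\|\to0$. We choose signs so that $v_{k+1}-v_k\to0$.

*Step 2: An open set of solutions aligns.* For $t\in I_k$, variation of constants gives

$$e(t)=\big[P(t,t_k)\otimes v_kv_k^T+P_G(t,t_k)\otimes(I-v_kv_k^T)+o(1)\big]e(t_k).$$

Let $\alpha_k=\sum_i\pi_i(t_k)v_k^Te_i(t_k)$ and $\beta_k=\max_i|e_i(t_k)-\alpha_kv_k|$. The $v_k$-component of the deviation has $\pi$-mean zero, so one window reduces it to at most $\beta_k/4$. The orthogonal component is reduced to at most $\beta_k/8$. Thus, uniformly over solutions,

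$$|\alpha_{k+1}-\alpha_k|\le o(1)(|\alpha_k|+\beta_k),\qquad \beta_{k+1}\le\tfrac38\beta_k+o(1)(|\alpha_k|+\beta_k).$$

For a large $k_0$, the condition $\beta_{k_0}<|\alpha_{k_0}|$ therefore persists and forces $\beta_k/|\alpha_k|\to0$. Call such solutions *aligned*. They satisfy $e_i(t)=\alpha_k(v_k+o(1))$ on $I_k$.

*Step 3: Decay of an aligned solution.* For $t\ge t_{k_0}$, with $k_0$ increased if necessary, put

$$\Lambda=-\log V,\qquad U_i=\frac{e_ie_i^T}{|e_i|^2},\qquad W_i=U_i-Z_i,\qquad \ell_i=\log\frac{|e_i|}{\sqrt V}.$$

Then $W_i\to0$, $\ell_i\to0$ and $\dot\Lambda=\sum_i\pi_i\psi_i/V$. Sensing contributes $g_i$ times

$$(I-U_i)A_iU_i+U_iA_i(I-U_i)=A_i-U_i+O\big(|M_ie_i|^2/|e_i|^2\big)$$

to $\dot U_i$, and contributes $-g_i|M_ie_i|^2/|e_i|^2$ to the derivative of $\log|e_i|$. Taylor expansion along the edges gives

$$\mathcal DW_i=-g_iW_i+O(\dot\Lambda),\qquad \mathcal D\ell_i=O(\dot\Lambda).$$

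Apply (4) and (5) to $\|W_i\|^2$ and $\ell_i^2$. Since $W_i$ and $\ell_i$ tend to zero,

$$\int_{t_{k_0}}^t\sum_i\pi_i\Big(g_i\|W_i\|^2+\sum_ja_{ij}\big[\|W_j-W_i\|^2+(\ell_j-\ell_i)^2\big]\Big)=O(1)+o(\Lambda). \tag{12}$$

Define

$$\mathcal E[Y]=\int_{t_{k_0}}^t\sum_i\pi_i\Big(g_i\|A_i-Y_i\|^2+\tfrac12\sum_ja_{ij}\|Y_j-Y_i\|^2\Big).$$

By (5) and (6), $\mathcal E[Z]=\Pi+O(1)$. Alignment and the cosine rule give

$$\frac{|e_j-e_i|^2}{V}=(1+o(1))\big[(\ell_j-\ell_i)^2+\tfrac12\|U_j-U_i\|^2\big],\qquad \frac{2|M_ie_i|^2}{V}=(1+o(1))\|A_i-U_i\|^2 .$$

With (12), these yield $\mathcal E[U]=\Lambda+o(\Lambda)+O(1)$. The triangle inequality and (12) also give

$$\big(\sqrt{\mathcal E[U]}-\sqrt{\mathcal E[Z]}\big)^2=O(1)+o(\Lambda).$$

As $\Pi\to\infty$, we conclude that $\Lambda\to\infty$ and $\Lambda/\Pi\to1$.

*Step 4: All solutions and all agents.* An aligned solution, extended to the whole network, gives the lower bound on $\Gamma$ because $m^2\ge V$.

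Aligned solutions form a nonempty open set, so they contain a basis of the core solutions. For each $\eta\in(0,1)$, every solution therefore satisfies $V(t)\le C_\eta e^{-(1-\eta)\Pi(t)}m(0)^2$. On the whole network, (11) gives

$$m(t_{k+1})^2\le V(t_k)+\tfrac18m(t_k)^2 .$$

The increments of $\Pi$ tend to zero, so induction gives the same bound for $m(t)^2$ with a larger constant. Since $\eta$ is arbitrary, the upper bound follows. ∎

**Theorem 4.** *Suppose that (E) converges. Under (1), for all initial estimates and headings, there is a finite time after which*

$$|h_i(t)-z_i(t)|\le2|e_i(t)|/r_0\qquad\text{for all }i.$$

*Proof:* The matrix multiplying $h_i$ in (1) is skew-symmetric. Hence $\dot h_i=c_i$, and $h_i(t)=R_i(t)e^{(t-k)\Omega_{ik}}h_i(k)$ on $[k,k+1)$.

For large $k$, we have $|r_i|\ge r_0/2\ge1/(k+1)$ on $[k,\infty)$. Then $\hat z_i=r_i/|r_i|$ satisfies $\dot{\hat z}_i=N_i\hat z_i$, so $\hat z_i(t)=R_i(t)\hat z_i(k)$ on $[k,k+1)$. It follows that $h_i(k+1)=\hat z_i(k+1)$. All later corrections $\Omega$ vanish, and $h_i=\hat z_i$ from then on. Finally, $|\hat z_i-z_i|\le2|e_i|/|q_0-p_i|$. ∎

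## 4. EXAMPLES AND CONCLUSIONS

The following planar examples are solved analytically. All nonzero sensing gains equal $1$.

**The network of Li et al.** Two stationary sensing agents have link weights $k_{12}$ and $k_{21}$, and their bearings differ by an angle $\theta$. They form the core, with influences $k_{21}/K$ and $k_{12}/K$, where $K=k_{12}+k_{21}$. The steady state of (2) gives

$$\dot\Pi\to\frac{2k_{12}k_{21}\sin^2\theta}{K(K+1)} .$$

If $\sin\theta\ne0$, Theorem 2(ii) applies on successive intervals of a fixed length. This recovers their exponential convergence.

**One agent on a slowing orbit.** Let the bearing angle be $\theta(t)=(1+t)^\alpha$ with $0<\alpha<1$. Then

$$b(t)=\tfrac12e^{-t}+\int_0^te^{-r}\sin^2\big(\theta(t)-\theta(t-r)\big)\,dr\sim2\dot\theta(t)^2 .$$

PE fails for every such $\alpha$. By Theorem 2, the estimator converges exactly when $\alpha\ge1/2$. Theorem 3 gives $\Gamma(t,0)=t^{-1/4+o(1)}$ at $\alpha=1/2$, and $-\log\Gamma(t,0)\sim\alpha^2t^{2\alpha-1}/(2\alpha-1)$ for $\alpha>1/2$.

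**Half turns succeed where full turns fail.** Agent 1 has constant bearing angle $0$. Agent 2 has angle $\theta(t)$, with $\theta(0)=0$, and both sense continuously. In stage $k\ge1$, the link is off for a time $k^2$ while $\theta$ increases by $\Theta$ at constant speed. Then $\theta$ is held fixed and $a_{12}=a_{21}=1$ for one time unit. Let $\Theta$ be a half turn or a full turn.

The two lines of sight coincide at every contact. So whenever $P_{ij}(t,s)>0$, the lines of $z_i(t)$ and $z_j(s)$ differ by an angle of at most $\theta(t)-\theta(s)$. Solving (2) gives

$$b_i(t)\le e^{-t}+\int_0^te^{-(t-s)}\big(\theta(t)-\theta(s)\big)^2ds .$$

Therefore $b_i\to0$ and $\Pi(\infty)\le1+2\int_0^\infty\dot\theta^2<\infty$. By (3), we can orient $u_i$ so that $u_i-z_i\to0$. At the $k$th contact, $\sigma_{12}=\cos(k\Theta)$ for large $k$.

With half turns the sign alternates, so the core is twisted and the estimator converges despite finite parallax. With full turns the core is not twisted and the estimator does not converge. The centralized flow $\dot x=-(M_1+M_2)x$ converges in both cases, since $\lambda_{\min}(M_1+M_2)=1-|\cos\theta|$ has infinite integral. The sign reversal of a transported real eigenvector is a classical effect (Herzberg and Longuet-Higgins, 1963). Here it decides whether the network finds the target.

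In summary, convergence of the bearing-only estimator on any switching digraph is equivalent to convergence of two scalar protocols. Under Assumption 1, it is decided by sensing, parallax and twist integrals. Under Assumptions 1 and 2, infinite parallax also determines the decay exponent. Outside Assumption 1 we obtain the exact reduction but no integral test, and moving targets and measurement noise are not treated.
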